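# Multiple cuts from low-dimensional search: piecewise linear minimization in $\tilde O(\sqrt n)$ iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $m$ additional cuts, an iteration of a separating plane algorithm becomes a search in an affine subspace of dimension $m$. We study how many such searches are needed when all subgradients found by a search may be kept. The objective is an unknown maximum of $M$ affine functions of $n$ variables, and computations other than oracle calls are free. For every $m$ above a polylogarithmic threshold we give a randomized method which reaches relative accuracy $\varepsilon$ in $\tilde O(n^{1/2}m^{-1/4}\ln(1/\varepsilon))$ searches and $\tilde O(n\ln(1/\varepsilon))$ oracle calls. Here $\tilde O$ hides powers of $\ln(nM\ln(1/\varepsilon))$. We also prove a lower bound of order $\sqrt{n/m}\,\ln(1/\varepsilon)/\ln n$ when $m$ is at most a small fraction of $n$, $\varepsilon\le n^{-5}$, and $M$ is at least of order $n\ln(1/\varepsilon)$. For polynomially many pieces, search in polylogarithmic dimension therefore replaces the factor $n$ in the classical iteration bound by $\sqrt n$, and this is optimal up to logarithms.

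**Keywords:** convex optimization, cutting plane, separating plane, subspace search, oracle complexity, Steiner point

## Introduction and Notations

The subject of this paper is the problem

$$f_\star=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\max_{i}e_i(x),\qquad e_i(x)=a_i\cdot x+e_i(0), \tag{1}$$

with at most $M$ distinct affine pieces $e_i$. The pieces are unknown. An oracle returns $f(x)$ and one subgradient at any requested point. We know $M$, a Lipschitz constant $G$ of $f$, and a bound $R$ on the norm of some minimizer $x^\star$. Given $0<\varepsilon\le GR/2$, we seek a point with $f(x)\le f_\star+\varepsilon$. Put

$$L=\ln(2GR/\varepsilon),\qquad \Lambda=\ln(2nML).$$

The center of gravity method [3, 4] solves (1) in $O(nL)$ calls. At high accuracy this order cannot be improved, even by randomization and even for piecewise linear functions [5–7].

Nurminski [1] proposed to speed up the separating plane algorithm [2] by imposing $m$ affine cuts on the epigraph of the conjugate function. The resulting auxiliary problem evaluates $f$ only in the affine hull of $m+1$ chosen points. He raised the question whether more cuts, and more elaborate searches in such low-dimensional sets, accelerate convergence. The following definition covers every search of this kind.

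**Definition.** In each iteration, an *$m$-search method* chooses an affine subspace of dimension at most $m$ and then calls the oracle, adaptively, at finitely many points of that subspace. All answers may be kept. Other computations are exact and free.

Known results give little reason to expect a large gain. Exact minimization over the span of past subgradients does not improve the dimension-free worst-case rate [8]. A search which makes only $\tilde O(m)$ calls can save at most a factor $\tilde O(m)$. Parallel smoothing methods [10, 11] use many directions in each round, and their bounds are polynomial in $1/\varepsilon$. Interior point methods need only $\tilde O(\sqrt n\,L)$ iterations [12], but they read the pieces explicitly.

We show that the gain is nevertheless polynomial in $n$.

- If $C\Lambda^3\le m\le n$, a randomized $m$-search method solves (1) in $O(\Lambda^6n^{1/2}m^{-1/4}L)$ iterations and $O(\Lambda^8nL)$ calls (Theorem 1).
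- If $n\ge96(m+1)$, $\varepsilon\le GRn^{-5}$ and $M\ge nL$, every randomized $m$-search method needs at least $c\sqrt{n/m}\,L/\ln n-1$ iterations, however many calls it makes (Theorem 2).

For $m$ of order $\Lambda^3$ the two bounds agree up to powers of $\Lambda$. Our method is not the algorithm of [1]. It chooses its centers differently, and it uses a subspace to collect many cuts instead of one minimizer.

Several tools are borrowed. The stability of Steiner points of nested sets is due to [13]; it was applied to bundle and accelerated level methods in [14, 15]. Space dilation is due to Shor [16], and the radial transformation follows Renegar [17]. Gaussian samples are reused at nearby points in [10, 11], and random subspaces are studied as samplers in [18]. The lower bound adapts Nemirovski's hidden chain [9]. The main new step is in Section 2. It shows that one subspace of very small dimension can imitate Gaussian sampling of the pieces around a center which moves adaptively outside that subspace.

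We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $s_+=\max\{s,0\}$. For $Q\succ0$ let $\|x\|_Q^2=x\cdot Qx$ and $(\|a\|_Q^*)^2=a\cdot Q^{-1}a$. The Gaussian measure with mean $x$ and covariance $\Sigma$ is $\gamma_{x,\Sigma}$, and $Z$ is a standard normal variable.

## 1 Cuts with Space Dilation

The method uses the parameters

$$\lambda=\lceil C_0\Lambda\rceil,\quad \eta=\frac1{16\lambda^4},\quad N=64n\lambda^5,\quad \kappa=\frac{\Pr(Z\ge5)}4,\quad \tau=\frac{\kappa}{2^{14}\lambda N},\quad T=\lceil\lambda/\tau\rceil .$$

The absolute constant $C_0$ is taken so large that

$$\max\{100,\,n,\,M,\,8L,\,N,\,T\}\le e^{\lambda/100}. \tag{2}$$

Let $P$ be a nonempty compact convex set with support function $h_P$, and let $g\sim\gamma_{0,Q}$. The Gaussian width and the Steiner point of $P$ in the metric $Q$ are

$$W(P,Q)=\mathbb E\,h_P(g),\qquad y(P,Q)=\mathbb E\,\nabla h_P(g)\in P .$$

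Both notions are compatible with affine changes of coordinates. Comparison with a segment shows that the $Q$-diameter of $P$ is at most $\sqrt{2\pi}\,W\le3W$. For $x\in P$, the Gaussian Poincaré inequality then bounds the $L_2$ norm of $h_P(g)-x\cdot g$ by $3W$.

The first lemma controls the Steiner point when a cut is accompanied by a dilation.

**Lemma 1.** *Let $W=W(P,Q)\le6N$ and $y=y(P,Q)$. Suppose that $\|a\|^*_Q=1$, that $\beta-a\cdot y\le\lambda$, and that $P'=P\cap\{a\cdot x\le\beta\}$ is nonempty. Put $Q'=Q+\eta aa^T$, $W'=W(P',Q')$ and $y'=y(P',Q')$. Then*

$$W'\le W+1,\qquad \|y'-y\|_Q\le2\lambda(W-W'+1).$$

*Proof.* Let $Y\ge0$ be a random variable, possibly dependent on $Z$, with $L_2$ norm at most $e^\lambda$. Splitting at $|Z|=\lambda$ and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\,|Z|Y\le\lambda\,\mathbb EY+1. \tag{3}$$

For a Lipschitz function $\phi$, integration by parts gives $Q\,\mathbb E\nabla\phi(g)=\mathbb E\,g\phi(g)$. Moreover, $u\cdot g$ is standard normal when $\|u\|_Q=1$. Hence, if $\phi\ge0$ and its $L_2$ norm is at most $e^\lambda$,

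$$\|\mathbb E\nabla\phi(g)\|_Q\le\lambda\,\mathbb E\phi(g)+1. \tag{4}$$

Put $g'=g+\sqrt\eta Za$ with $Z$ independent of $g$, so that $g'\sim\gamma_{0,Q'}$. Apply (4) to $h_P(g)-h_{P'}(g)$ and to $\mathbb E_Zh_{P'}(g')-h_{P'}(g)$. Both functions are nonnegative and have $L_2$ norm at most $3W$. Denote their means by $A$ and $D$. Then $W-W'=A-D$ and

$$\|y'-y\|_Q\le\lambda(A+D)+2. \tag{5}$$

Let $X=\nabla h_{P'}(g')$. The variable $Y=\beta-a\cdot X$ lies in $[0,\lambda+3W]$, and its mean is $\beta-a\cdot y'\le\lambda+\|y'-y\|_Q$. By convexity of $h_{P'}$, followed by (3) and (5),

$$D\le\sqrt\eta\,\mathbb E[Z\,a\cdot X]=-\sqrt\eta\,\mathbb E[ZY]\le\frac{(\lambda+1)^2}{4\lambda^2}+\frac{A+D}4 .$$

Thus $3D-A\le3/2$. This gives $D-A\le1$ and $A+D\le2(A-D)+3/2$. Substitution in (5) finishes the proof. ∎

The method works in phases. A phase receives a tuple $(x_0,Q,U,\Gamma,P)$ with $\Gamma>0$, which we call *valid* if

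$$f\le U\ \text{ on }\{\|x-x_0\|_Q\le1\},\qquad f_\star\ge U-\Gamma,\qquad x^\star\in P,\qquad W(P,Q)\le9N .$$

Until Theorem 1 we fix a valid tuple and choose coordinates in which $x_0=0$ and $Q=I$. Define

$$s_i=U+\frac\Gamma4-e_i(0),\qquad \ell_i(x)=1+\frac{e_i(x)-U+\Gamma/4}{s_i},\qquad \psi=\max\{1,\ \max_i\ell_i\}.$$

Validity gives $s_i\ge\Gamma/4+\|a_i\|$. So every $\ell_i$ is $1$-Lipschitz, and $\psi(x)\le2$ whenever $f(x)\le U$. For $r>0$ we have

$$e_i(x/r)-\Big(U+\frac\Gamma4-\frac\Gamma{2r}\Big)=\frac{s_i}{r}\,(\ell_i(x)-r). \tag{6}$$

For $r\ge1$, one call at $x/r$ therefore decides whether $\psi(x)\le r$.

This leads to a *ray search* at $x$, which returns an affine minorant $\ell^x$ of $\psi$. Put $\nu=\lceil e^{\lambda/4}\rceil$ and $r_q=1+q/\nu$ for $0\le q\le\nu^2$.

- If $\psi(x)\le1$ or $\psi(x)>1+\nu$, return $\ell^x\equiv1$.
- Otherwise find by bisection the index $q$ with $r_q<\psi(x)\le r_{q+1}$. Return $\ell^x=\ell_i$, where $e_i$ is the piece active at $x/r_q$.

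The search takes $O(\lambda)$ calls. In the second case (6) gives $\ell^x(x)>r_q$. So in both cases

$$0\le\psi(x)-\ell^x(x)\le(1+\psi(x)^2)/\nu . \tag{7}$$

We call the set of points with a given outcome $(i,q)$ a *cell*. Apart from ties between pieces, which occur on finitely many hyperplanes, this cell is described by

$$\ell_i(x)>r_q,\qquad e_i(x/r_q)\ge e_j(x/r_q)\ \text{ and }\ \ell_j(x)\le r_{q+1}\ \text{ for all }j .$$

There are at most $M\nu^2$ cells. They are convex polyhedra whose normals are multiples of vectors from the set $\mathcal N=\{a_i\}\cup\{a_i-a_j:i\ne j\}$, and $|\mathcal N|\le M^2$.

Algorithm 1 describes a phase. The choice of the points $X_t$ is postponed to Section 2.

> **Algorithm 1: One phase**
>
> **Data:** A valid tuple $(0,I,U,\Gamma,P)$.
>
> **Result:** A tuple with a smaller gap $\Gamma$.
>
> Set $P_0=\frac12P+\frac12B$ and $Q_0=\Sigma_0=I$. Perform Steps 1–3 for $t=0,\dots,T-1$.
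>
> **Step 1. Average:** put $y_t=y(P_t,Q_t)$ and
> $$x_{t+1}=(1-\tau)x_t+\tau y_t,\qquad \Sigma_{t+1}=Q_t^{-1}+(1-\tau)^2(\Sigma_t-Q_t^{-1}).$$
>
> **Step 2. Search:** choose $X_t$ and compute $\ell=\ell^{X_t}$. With $\alpha=\nabla\ell$, its *violation* is
> $$H_t(\ell)=\big(\ell(y_t)+\lambda\|\alpha\|^*_{Q_t}-1\big)_+ .$$
>
> **Step 3. Cut:** if $H_t(\ell)=0$, keep $P_t$ and $Q_t$. Otherwise put $P_{t+1}=P_t\cap\{\ell\le1\}$, and go to Step 5 if this set is empty. If it is not, put $Q_{t+1}=Q_t+\eta\,\alpha\alpha^T/(\|\alpha\|^*_{Q_t})^2$. After the $N$-th cut go to Step 5.
>
> **Step 4. Descend:** if some $z\in P_0$ satisfies $e_i(z)\le U-3\Gamma/8$ for all pieces used in cuts, return
> $$\big(\tfrac45x_T,\ Q_T/16,\ U-0.15\,\Gamma,\ 0.85\,\Gamma,\ 6P_T-4z\big).$$
>
> **Step 5. Raise the lower bound:** return $(0,I,U,0.75\,\Gamma,P)$.

Some bounds hold for any choice of the points $X_t$. By induction,

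$$Q_t^{-1}\preceq\Sigma_t\preceq I,\qquad (1-\tau)^2\Sigma_t\preceq\Sigma_{t+1}\preceq\Sigma_t. \tag{8}$$

Since $W(P_0,I)\le(9N+\sqrt n)/2\le5N$, Lemma 1 gives

$$W(P_t,Q_t)\le6N,\qquad \sum_t\|y_{t+1}-y_t\|_{Q_t}\le12\lambda N. \tag{9}$$

The set $P_0$ has diameter at most $15N$ and contains $x^\star/2$, where $\psi\le2$. So $\psi\le2+15N$ on the convex hull of $P_0$ and the origin. This hull contains all $x_t$ and $y_t$.

If a cut leaves a nonempty set, then $\ell(y_{t+1})\le1$, and its violation is at most $\|y_{t+1}-y_t\|_{Q_t}+\lambda$. At most one cut leaves an empty set. Consequently

$$H_t(\ell_i)\le17N\ \text{ for all }i,t,\qquad \sum_tH_t(\ell^{X_t})\le15\lambda N. \tag{10}$$

## 2 Multiple Cuts from One Subspace

We would like to draw $X_t$ from $\gamma_{x_{t+1},\Sigma_{t+1}}$, but that costs a new direction at every step. It will be enough that each cell of nonnegligible measure is visited with a constant fraction of its Gaussian probability. We first arrange this for a fixed center.

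**Lemma 2.** *Let $\gamma_{0,I}(C)=p\ge e^{-\lambda-1}$. Let $S_1,\dots,S_{400\lambda}$ be independent standard Gaussian matrices of size $n\times4\lambda^2$. Choose an index $i$ and a vector $\omega\in\{\pm1/(2\lambda)\}^{4\lambda^2}$ uniformly and independently. With probability at least $1-e^{-3\lambda}$ over the matrices,*

$$\Pr\nolimits_{i,\omega}(S_i\omega\in C)\ge p/64 .$$

*Proof.* Put $Y=\Pr_\omega(S_1\omega\in C)$, so that $\mathbb EY=p$. For fixed $\omega,\omega'$, the vectors $S_1\omega$ and $S_1\omega'$ are standard Gaussian with correlation $\rho=\omega\cdot\omega'$. By Gaussian hypercontractivity [19], they both lie in $C$ with probability at most

$$p^{2/(1+|\rho|)}\le p^2e^{2(\lambda+1)|\rho|}.$$

For independent $\omega,\omega'$, the correlation $\rho$ is an average of $4\lambda^2$ independent signs. Therefore

$$\mathbb EY^2\le2p^2e^{(\lambda+1)^2/(2\lambda^2)}\le4p^2 .$$

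The Paley–Zygmund inequality gives $\Pr(Y\ge p/2)\ge1/16$. By the Chernoff bound, at least a fraction $1/32$ of the matrices have this property, except with probability $e^{-400\lambda/128}$. ∎

The true center leaves any subspace fixed in advance. We can follow it only with an error which may be long, but which is nearly orthogonal to every span of a few normals. The next lemma shows that a slight reduction of the variance compensates for such an error. The lemma is deterministic, so the center may depend on the error. Put

$$\theta=\frac1{10\lambda},\qquad\delta=\frac1{800\lambda^2}.$$

**Lemma 3.** *Let $C$ be a convex polyhedron. Suppose that $|u\cdot z|\le\delta\|u\|$ for every linear combination $u$ of at most $5\lambda$ facet normals of $C$. If $(1-\theta)I\preceq\Sigma\preceq I$ and $\gamma_{x,\Sigma}(C)\ge e^{-\lambda}$, then*

$$\gamma_{x+z,(1-2\theta)I}(C)\ge\tfrac12\,\gamma_{x,\Sigma}(C).$$

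*Proof.* For $s\in[0,1]$ put

$$A=\Sigma-(1-2\theta)I,\qquad \Sigma(s)=\Sigma-sA,\qquad \phi(s)=\ln\gamma_{x+sz,\Sigma(s)}(C).$$

We show that $\phi'(s)\ge-1/2$ whenever $\phi(s)\ge-\lambda-1$. Since $\phi(0)\ge-\lambda$, this implies $\phi(1)\ge\phi(0)-1/2$, which proves the lemma.

Fix such an $s$ and pass to coordinates in which the measure is standard. The shift becomes $\tilde z=\Sigma(s)^{-1/2}z$, and it satisfies the hypothesis with $2\delta$ in place of $\delta$. The matrix $\tilde A=\Sigma(s)^{-1/2}A\Sigma(s)^{-1/2}$ lies between $\theta I$ and $4\theta I$.

Let $\mu$ and $V$ be the mean and covariance of the standard Gaussian conditioned on $C$. The Brascamp–Lieb inequality [20] gives $V\preceq I$. Put $K=\operatorname{tr}(I-V)\ge0$. Differentiation of the density yields

$$\phi'(s)=\mu\cdot\tilde z+\tfrac12\operatorname{tr}\big(\tilde A(I-V-\mu\mu^T)\big)\ge-|\mu\cdot\tilde z|+\tfrac12\theta K-2\theta\|\mu\|^2. \tag{11}$$

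The conditioned measure has relative entropy $-\phi(s)$ with respect to $\gamma_{0,I}$. Since a Gaussian maximizes entropy for given mean and covariance, the eigenvalues $v_i$ of $V$ satisfy

$$\|\mu\|^2+\sum_i(v_i-1-\ln v_i)\le2(\lambda+1). \tag{12}$$

In particular, the span $E$ of the eigenvectors with $v_i<1/4$ has dimension at most $4\lambda$.

Next we express $\mu$ through the facets. Let $n_j$ be the outer unit normal of facet $j$, and $d_j>0$ the distance from $\mu$ to its hyperplane. Let $\sigma_j$ be its Gaussian surface area divided by the Gaussian measure of $C$. Apply the divergence theorem to the Gaussian density and to its product with $\xi-\mu$, where $\xi$ is the variable of integration. This gives

$$\mu=-\sum_j\sigma_jn_j,\qquad K=\sum_j\sigma_jd_j .$$

Thus $\mu=-\sum_jw_ju_j$, where $u_j=n_j/d_j$, $w_j\ge0$ and $\sum_jw_j=K$.

A nonnegative random variable with a log-concave density has variance at most its squared mean [21]. Applied to the slack of facet $j$, this gives $u_j\cdot Vu_j\le1$. So the component of $u_j$ orthogonal to $E$ has norm at most $2$.

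Among the projections of the $u_j$ onto $E$, choose a basis of their span with maximal volume, indexed by a set $\mathcal I$. Then $|\mathcal I|\le4\lambda$. By Cramer's rule there are numbers $|c_{ji}|\le1$ such that

$$r_j=u_j-\sum_{i\in\mathcal I}c_{ji}u_i$$

is orthogonal to $E$. Hence $\|r_j\|\le2(4\lambda+1)\le10\lambda$, and

$$\mu=-\sum_jw_jr_j+r,\qquad r\in\operatorname{span}\{u_i:i\in\mathcal I\},\qquad\|r\|\le\|\mu\|+10\lambda K .$$

Each of the vectors $r_j$ and $r$ is a combination of at most $5\lambda$ normals. Therefore

$$|\mu\cdot\tilde z|\le2\delta(\|\mu\|+20\lambda K)=2\delta\|\mu\|+\tfrac12\theta K .$$

The terms with $K$ cancel in (11), and (12) gives $\phi'(s)\ge-2\delta\|\mu\|-2\theta\|\mu\|^2\ge-1/2$. ∎

Assume now that $2000\lambda^3\le m\le n$, and put

$$J=\Big\lfloor\sqrt{m/(2000\lambda^3)}\Big\rfloor,\qquad b=\Big\lfloor\sqrt{\delta/(4\tau J)}\Big\rfloor,\qquad k=Jb .$$

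These are positive integers, and $k=\Theta(\lambda^2\sqrt{nJ})$. Algorithm 2 serves up to $k$ consecutive steps of a phase from one subspace.

> **Algorithm 2: One iteration**
>
> **Data:** The state of Algorithm 1 before step $t_0$. Use linear coordinates in which $\Sigma_{t_0}=I$.
>
> **Result:** The points $X_{t_0},X_{t_0+1},\dots$
>
> **Step 1. Span:** for each $j=0,\dots,J-1$ draw independent standard Gaussian matrices: $D_j$ of size $n\times100\lambda^2J$, and $S_{j,1},\dots,S_{j,400\lambda}$ of size $n\times4\lambda^2$. The search subspace is the linear span of their columns, $x_{t_0}$ and $y_{t_0}$.
>
> **Step 2. Predict:** put $p_{t_0}=x_{t_0}$ and $p_{t+1}=(1-\tau)p_t+\tau y_{t_0}$. Write $d_t=x_t-p_t$ for the drift. With $t_j=t_0+jb$, the steps $t_j\le t<t_{j+1}$ form block $j$.
>
> **Step 3. Track:** put $\hat d_0=0$. At the start of block $j\ge1$, let $v=d_{t_j}-d_{t_{j-1}}$ and
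> $$\hat d_j=\hat d_{j-1}+\frac{\|v\|^2}{\|D_j^Tv\|^2}\,D_jD_j^Tv ,$$
> where the last term is zero if $v=0$.
>
> **Step 4. Sample:** at step $t$ of block $j$, draw fresh $i,\omega$ as in Lemma 2 and put
> $$X_t=p_{t+1}+\hat d_j+\sqrt{1-2\theta}\;S_{j,i}\,\omega .$$
>
> **Step 5. End:** start a new iteration before step $t$ if $t=t_0+k$ or $\|y_t-y_{t_0}\|>k$.

The subspace contains every $X_t$ together with its ray. Its dimension is at most $2+100\lambda^2J^2+1600\lambda^3J\le m$.

Given the history before a block and $D_j$, each of the finitely many possible sample points of the block has a density. So ties between pieces occur with probability zero, and the oracle returns the gradient of the unique active piece.

Let $\mathcal F_t$ denote everything determined before $i,\omega$ are drawn at step $t$, including the matrices of the current iteration.

**Lemma 4.** *With probability at least $1-e^{-0.9\lambda}$, the following holds at every step $t$ of the phase. Each cell $C$ with $\gamma_{x_{t+1},\Sigma_{t+1}}(C)\ge e^{-\lambda}$ satisfies*

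$$\Pr(X_t\in C\mid\mathcal F_t)\ge\gamma_{x_{t+1},\Sigma_{t+1}}(C)/128 .$$

*Proof.* Condition on the history before an iteration and use its coordinates. We have $d_{t+1}=(1-\tau)d_t+\tau(y_t-y_{t_0})$. During the iteration, therefore, $\|d_t\|\le k$ and $\|d_{t+1}-d_t\|\le2\tau k$. Within one block the drift changes by at most $2\tau kb\le\delta/2$. Since $2\tau k\le\theta$, (8) also gives $(1-\theta)I\preceq\Sigma_{t+1}\preceq I$.

We first bound the tracking error. The matrices of block $j$ do not affect earlier queries, so $D_j$ is independent of $v$. If $v\ne0$, the vector $g=D_j^Tv/\|v\|$ is standard Gaussian. Given $g$, the increment in Step 3 equals $v+\zeta_j$, where $\zeta_j$ is a centered Gaussian vector with covariance at most $\|v\|^2\|g\|^{-2}I$.

The event $\|g\|^2<50\lambda^2J$ has probability at most $e^{-\lambda}$. Count it as a failure. Set $\zeta_j=0$ on this event, and also when $v=0$ or the block is not reached. Each $\zeta_j$ is now conditionally centered Gaussian with covariance at most $\delta^2I/(200\lambda^2J)$. Multiplying conditional moment generating functions gives, for every fixed unit vector $u$,

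$$\Pr\big(u\cdot(\zeta_1+\dots+\zeta_j)>\delta/4\big)\le e^{-6\lambda^2}.$$

Take a $1/2$-net of the unit sphere in every span of at most $5\lambda$ vectors from $\mathcal N$. Together these nets have at most $(5M^2)^{5\lambda}\le e^{5\lambda^2}$ points. Thus, except with probability $2Je^{-\lambda}$,

$$|u\cdot(\hat d_j-d_{t_j})|\le\delta\|u\|/2$$

for all blocks reached and all $u$ in these spans.

At step $t$ of block $j$, the sampling center $c_t=p_{t+1}+\hat d_j$ satisfies

$$c_t-x_{t+1}=(\hat d_j-d_{t_j})+(d_{t_j}-d_{t+1}).$$

The last term has norm at most $\delta/2$, so Lemma 3 applies. For each cell in the statement it gives

$$\gamma_{c_t,(1-2\theta)I}(C)\ge\tfrac12\gamma_{x_{t+1},\Sigma_{t+1}}(C)\ge e^{-\lambda-1}.$$

All $b$ centers $c_t$ of block $j$ are determined before the matrices $S_{j,i}$ are first used. Apply Lemma 2 to each of these centers and to each cell whose measure under $\gamma_{c_t,(1-2\theta)I}$ is at least $e^{-\lambda-1}$. The failure probability in one block is at most $bM\nu^2e^{-3\lambda}\le e^{-\lambda}$.

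There are at most $T$ iterations in a phase, and $3TJe^{-\lambda}\le e^{-0.9\lambda}$ by (2). ∎

## 3 Convergence

**Lemma 5.** *If the input of a phase is valid, then its output is valid with probability at least $1-2e^{-0.9\lambda}$.*

*Proof.* The ball $\frac12x^\star+\frac12B$ lies in $P_0$. On this ball $f\le(f_\star+U)/2$.

Suppose first that the phase leaves Step 3 for Step 5. If $f_\star\le U-\Gamma/2$, the ball satisfies every cut, so no $P_t$ is empty. Each cut multiplies $\det Q_t$ by $1+\eta$. After $N$ cuts we would have

$$6N\ge W(\tfrac12B,Q_t)\ge\tfrac13\|Q_t\|^{1/2}\ge\tfrac13(1+\eta)^{N/(2n)}\ge\tfrac13e^\lambda ,$$

contrary to (2). Hence $f_\star>U-\Gamma/2$, and the output is valid.

If no point $z$ exists in Step 4, then $f(x^\star/2)>U-3\Gamma/8$. So $f_\star>U-3\Gamma/4$, and the output is again valid.

It remains to examine the output of Step 4. Since $f(x^\star/2)\le U$, the point $\frac23z+\frac16x^\star$ satisfies all cuts and belongs to $P_T$. Thus $x^\star\in6P_T-4z$. By (9), this set has width at most $9N$ in the metric $Q_T/16$. The lower bound $U-\Gamma$ is unchanged. Only the upper bound on the new ellipsoid needs proof.

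For this purpose consider the smoothed values $\Psi_t=\int\psi\,d\gamma_{x_t,\Sigma_t}$. Fix the state at step $t$. Take independent centered Gaussian vectors $\xi,\xi'$ with covariances $Q_t^{-1}$ and $\Sigma_t-Q_t^{-1}$, and put

$$X=(1-\tau)(x_t+\xi+\xi')+\tau(y_t+\xi).$$

The law of $X$ is $\gamma_{x_{t+1},\Sigma_{t+1}}$. Because $\ell^X$ is an affine minorant of $\psi$,

$$\ell^X(X)\le(1-\tau)\,\psi(x_t+\xi+\xi')+\tau\Big(1+H_t(\ell^X)+\sum_i\big(\nabla\ell_i\cdot\xi-\lambda\|\nabla\ell_i\|^*_{Q_t}\big)_+\Big). \tag{13}$$

The last sum has mean at most $Me^{-\lambda^2/2}$. The $L_2$ norm of $\psi(X)$ is at most $2+15N+\sqrt n\le17N$. So (7) and (2) give $\mathbb E\,\ell^X(X)\ge\Psi_{t+1}-e^{-\lambda/5}$.

Let $h_t=\mathbb E[H_t(\ell^{X_t})\mid\mathcal F_t]$ be the expected violation of the actual sample. Outside the cells the violation is zero. On the event of Lemma 4, separating the cells of measure below $e^{-\lambda}$ and using (10), we get

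$$\mathbb E_X\,H_t(\ell^X)\le128h_t+17N\cdot M\nu^2e^{-\lambda}\le128h_t+e^{-\lambda/5}.$$

Taking expectations in (13) now gives

$$\Psi_{t+1}-1\le(1-\tau)(\Psi_t-1)+128\tau h_t+3e^{-\lambda/5}. \tag{14}$$

Since $e^{-s}\le1-s/2$ on $[0,1]$, the successive products of the factors

$$\exp\Big(\frac{h_t/2-H_t(\ell^{X_t})}{17N}\Big)$$

form a nonnegative supermartingale. By Markov's inequality and (10), with probability at least $1-e^{-\lambda}$,

$$\sum_th_t\le2(15\lambda N+17\lambda N)=64\lambda N .$$

We have $\Psi_0\le2+\sqrt n$ and $1/\kappa\le T$. So (14) and (2) imply

$$\Psi_T-1\le e^{-\lambda}(1+\sqrt n)+2^{13}\tau\lambda N+3Te^{-\lambda/5}\le\kappa .$$

On the other hand, $\Sigma_T\succeq Q_T^{-1}$ and $\psi-1\ge(\ell_i-1)_+$. For every $i$ this gives

$$\Psi_T-1\ge\Pr(Z\ge5)\,\big(\ell_i(x_T)+5\|\nabla\ell_i\|^*_{Q_T}-1\big)_+ .$$

Hence $\psi\le5/4$ on the $Q_T$-ball of radius $5$ about $x_T$. By (6) with $r=5/4$, we have $f\le U-0.15\,\Gamma$ on the $Q_T$-ball of radius $4$ about $\frac45x_T$. This is the required ellipsoid. ∎

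**Theorem 1.** *There is an absolute constant $C$ with the following property. If $C\Lambda^3\le m\le n$, a randomized $m$-search method finds, for every problem (1), a point with $f(x)\le f_\star+\varepsilon$ with probability at least $1-1/n$. It uses at most*

$$C\Lambda^6\,\frac{\sqrt n}{m^{1/4}}\,L\ \text{ iterations}\qquad\text{and}\qquad C\Lambda^8\,nL\ \text{ oracle calls.}$$

*Proof.* The tuple $(0,\ R^{-2}I,\ f(0)+GR,\ 2GR,\ RB)$ is valid. Each phase multiplies $\Gamma$ by at most $0.85$, so $\Gamma\le\varepsilon$ after $\lceil7L\rceil$ phases. By Lemma 5, all tuples are valid except with probability $16Le^{-0.9\lambda}\le1/n$. The last center then satisfies $f(x_0)\le U\le f_\star+\varepsilon$.

A phase with valid input performs at most $T=O(n\lambda^7)$ ray searches, hence $O(n\lambda^8)$ calls.

Each iteration of the phase, except the last, either contains $k$ steps or moves the Steiner point by more than $k$ in the metric $\Sigma_{t_0}^{-1}$. By (8), $\Sigma_{t_0}^{-1}\preceq Q_t$ for $t\ge t_0$. So (9) bounds the number of iterations in a phase by

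$$1+\frac{T+12\lambda N}{k}=O\big(\lambda^5\sqrt{n/J}\big)=O\big(\lambda^6n^{1/2}m^{-1/4}\big).$$

On a failed run, stop the method when either budget is exhausted or an operation is undefined. ∎

## 4 Lower Bound

**Theorem 2.** *Let $m\ge1$, $n\ge96(m+1)$, $\varepsilon\le GRn^{-5}$ and $M\ge nL$. Suppose that a randomized $m$-search method makes at most $K$ iterations and solves every problem (1) to accuracy $\varepsilon$ with probability at least $1/2$. Then, for an absolute constant $c>0$,*

$$K+1\ge c\sqrt{\frac nm}\;\frac{L}{\ln n}.$$

*No bound on the number of calls in an iteration is assumed.*

*Proof.* By scaling, take $G=2n$ and $R=2$. In this proof $x_j$ denotes the $j$-th coordinate of $x$. Put

$$\Delta=\frac{16(m+1)}n,\qquad h=\big\lfloor(6\Delta)^{-1/2}\big\rfloor,\qquad S=\Big\lfloor\frac{\ln(GR/\varepsilon)}{5\ln n}\Big\rfloor .$$

Then $h,S\ge1$ and $(h+\frac12)\Delta\le1/(4h)$. The function

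$$\rho(x)=\max\Big\{\sum_jx_j-1,\ -nx_1,\dots,-nx_n\Big\}$$

is $n$-Lipschitz and satisfies $\|x\|_1\le1+3\rho(x)_+$.

Draw independent uniform indices $j(s,i)\in\{1,\dots,n\}$ for $1\le s\le S$ and $1\le i\le h$. Let $z_s$ be the average of the coordinate vectors with indices $j(s,1),\dots,j(s,h)$. Define $f_{S+1}=0$ and

$$f_s(x)=\max\Big\{2\rho(x)-1,\ \ \max_{i\le h}\big(-x_{j(s,i)}-i\Delta\big),\ \ -\frac1{2h}+n^{-5}f_{s+1}\big(n^2(x-z_s)\big)\Big\}.$$

We call the three terms the wall, the chain and the inner term. Each $f_s$ is $2n$-Lipschitz.

Within distance $2n^{-2}$ of $z_s$, the wall is at most $-1+4/n$ and the chain is at most $-1/h+2n^{-2}$. Both numbers are less than $-1/(2h)-n^{-5}$. By backward induction, $f_s$ has a minimizer of norm at most $2$, and

$$\min f_s=-\frac1{2h}+n^{-5}\min f_{s+1}\in[-1,0]. \tag{15}$$

Thus $f=f_1$ is an instance of (1) with at most $3nS\le M$ pieces. It also follows that the inner term of $f_s$ is at most $-1/(2h)+2n^{-2}(\|x\|+3)$.

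Let $A$ be an affine subspace of dimension at most $m$. Call an index $j$ *exposed* by $A$ if some $x\in A$ has $\|x\|_1\le4$ and $x_j\ge\Delta/2$. The linear span of $A$ has an Auerbach basis $u^1,\dots,u^d$ for the $\ell_1$ norm, with $d\le m+1$. This means that $\|u^q\|_1=1$ and that the coefficients of each $x$ in this basis are at most $\|x\|_1$ in absolute value. An exposed index therefore has $\sum_q|u^q_j|\ge\Delta/8$. So at most $8(m+1)/\Delta=n/2$ indices are exposed.

Suppose that $j(s,i)$ is not exposed by $A$, and let $x\in A$.

- If $\rho(x)>1$, the wall exceeds $\rho(x)$. The chain and the inner term are less than $\rho(x)$.
- If $\rho(x)\le1$, then $\|x\|_1\le4$, and the $i$-th piece of the chain exceeds $-(i+\frac12)\Delta\ge-1/(4h)$. Later pieces of the chain are at most $1/n-(i+1)\Delta\le-(i+\frac12)\Delta$. The inner term is less than $-1/(4h)$.

In both cases the later pieces of the chain and the inner term are strictly inactive at $x$. Moreover,

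$$f_s(x)-\min f_s\ge1/(4h). \tag{16}$$

Order the $Sh$ indices lexicographically, and let the oracle return the gradient of the first active piece in a fixed order. Whenever the method chooses a subspace, reveal new indices one at a time. Stop at the first $j(s,i)$ which is not exposed by the image of the subspace in the argument of $f_s$, or when no indices remain.

That image depends only on the subspace and on indices already revealed. Hence each new index stops the process with conditional probability at least $1/2$, and at most two are revealed on average. By the preceding paragraph, all oracle answers on the subspace are determined by the revealed indices. The other indices therefore remain independent and uniform.

Treat the output point as one more subspace. If an unexposed index is found for it, then (15) and (16) show that its error is at least

$$\frac{n^{-5(S-1)}}{4h}>4n\cdot n^{-5S}\ge\varepsilon .$$

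Success thus requires that all $Sh$ indices be revealed. By Markov's inequality this has probability at most $2(K+1)/(Sh)$. Hence $K+1\ge Sh/4$, which proves the theorem. ∎

Two standard arguments explain the hypotheses of Theorem 1.

First, randomization is needed. Suppose that a deterministic method makes $K$ iterations, where $(K+1)(m+2)\le n$. Counting its output as subspace $K+1$, choose orthonormal vectors $v_t$ orthogonal to the linear spans of its first $t$ subspaces. Use the pieces $v_t\cdot x-t/(2(K+1)^{3/2})$ together with the constant $-(K+1)^{-1/2}$. Pieces with index above $t$ are inactive on subspace $t$, so the answers are consistent. The error is at least $1/(2\sqrt n)$ with $G=R=1$.

Second, some restriction on the objective is needed. For a convex quadratic, $m+1$ calls determine all answers on a subspace. The $\Omega(n)$ randomized bound at polynomial accuracy of [22] then gives $\Omega(n/m)$ iterations.

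## Conclusion

Low-dimensional search can reduce the number of iterations of convex minimization by a polynomial factor. For maxima of polynomially many affine functions, randomized search in dimension $O(\Lambda^3)$ needs $\sqrt n\,L$ iterations up to logarithmic factors, and at high accuracy no method searching in such a dimension does essentially better. The total number of oracle calls stays within logarithmic factors of that of the center of gravity method.

These results concern oracle complexity; the constants are large, and no practical implementation is claimed. Two ranges remain open. When $m$ is a power of $n$, the bounds $n^{1/2}m^{-1/2}$ and $n^{1/2}m^{-1/4}$ do not match. For constant $m$, including the planar search suggested in [1], we do not know whether a polynomial gain is possible.

## References

1. Nurminski, E.: Multiple cuts in separating plane algorithms. In: Discrete Optimization and Operations Research (DOOR 2016), LNCS. Springer (2016)
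2. Nurminski, E.A.: Separating plane algorithms for convex optimization. Mathematical Programming 76 (1997)
3. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Doklady AN SSSR 160(6), 1244–1247 (1965)
4. Newman, D.J.: Location of the maximum on unimodal surfaces. Journal of the ACM 12(3), 395–398 (1965)
5. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
6. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Transactions on Information Theory 63, 4709–4724 (2017)
7. Obozov, M., Gasnikov, A.: Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
8. Drori, Y., Taylor, A.B.: Efficient first-order methods for convex minimization: a constructive approach. Mathematical Programming 184, 183–220 (2020)
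9. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. Journal of Complexity 10, 451–463 (1994)
10. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. In: NeurIPS (2019)
11. Carmon, Y., Jambulapati, A., Jin, Y., Lee, Y.T., Liu, D., Sidford, A., Tian, K.: ReSQueing parallel and private stochastic convex optimization. In: FOCS (2023)
12. Lee, Y.T., Sidford, A.: Path finding methods for linear programming. In: FOCS (2014)
13. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. In: SODA (2020)
14. Martínez-Rubio, D., Guzmán, C.: Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701 (2026)
15. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
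16. Shor, N.Z.: Utilization of the operation of space dilatation in the minimization of convex functions. Cybernetics 6, 7–15 (1970)
17. Renegar, J.: "Efficient" subgradient methods for general convex optimization. SIAM Journal on Optimization 26, 2649–2676 (2016)
18. Klartag, B., Regev, O.: Quantum one-way communication can be exponentially stronger than classical communication. In: STOC (2011)
19. Nelson, E.: The free Markoff field. Journal of Functional Analysis 12, 211–227 (1973)
20. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis 22, 366–389 (1976)
21. Karlin, S., Proschan, F., Barlow, R.E.: Moment inequalities of Pólya frequency functions. Pacific Journal of Mathematics 11, 1023–1033 (1961)
22. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: COLT (2020)
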